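# How many clocks does a signal temporal logic tree need? The case of nested "always" and "eventually"

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal temporal logic tree (sTLT) evaluates a nested formula by composing reachable sets, but its root need not be the set of states from which the formula is satisfiable. We ask how many clocks must be added to the state before some tree computes that set exactly, and how large a clock-free tree must be to compute it within a time tolerance $\varepsilon$. Our trees are negation-free and must be correct for every disturbance-free system. Our formulas are *chains*: arbitrary nestings of "always" and "eventually", with rational bounds, over one closed predicate. From the window widths we compute an integer $\kappa$ in one pass. Unless the widths satisfy one of finitely many explicit equalities, exactly $\kappa$ clocks are needed, and the smallest clock-free tree has $\Theta(\varepsilon^{-\kappa})$ distinct nodes. The lower bounds hold for every chain, already for a planar single integrator with a moving target. Over all chains with integer bounds and horizon at most $H$, the largest number of clocks needed is $\log_3H+O(1)$, whatever the nesting depth. With one conjunction, a number linear in $H$ can be necessary.

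## I. Introduction

Signal temporal logic (STL) [2] specifies timed tasks for continuous-time systems. A single temporal operator corresponds to a reachable set [3], and a control barrier function can enforce it [4]. Building on temporal logic trees [5], Yu, Tan and Dimarogonas [1] treat nested formulas by composing reachable sets in an sTLT. Every node of their tree lies in the original state space. This matters because the cost of grid-based reachability grows exponentially with the dimension.

The composition, however, may use a different input at each node. For $\mathsf G_{[0,5]}\mathsf F_{[0,2]}\mu$, the root says that the system can stay where $\mu$ is within reach. It does not say that one trajectory visits $\mu$ repeatedly. This is a timed instance of the gap between branching and linear time [6]. Its counterpart for conjunctions is the leaking corner problem [7].

Two lines of work treat such repetitions. The first introduces the visit times as parameters [8]. In this way Rousseas and Dimarogonas [9] obtain necessary and sufficient conditions for deep nestings, with new parameters for each "always eventually" layer. The second translates the formula into a timed automaton [10], [11] and combines it with the dynamics [12]. The recent tableau of [13] uses $O(|\varphi|\,r(\varphi))$ clocks, where $r(\varphi)$ is the resolution of the time intervals. The expressive power of clocks in automata and timed logics is studied in [14], [15]. To our knowledge, no earlier work determines how many extra dimensions a reachability computation needs for a given nested formula, or the cost of using none.

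We answer both questions for chains of "always" and "eventually" over one closed predicate, with rational bounds. We allow every negation-free tree that is independent of the system, whether or not it follows the syntax of the formula. The contributions are as follows.

1. We give a closed-form integer $\kappa$. For nonresonant chains (Definition 4), it is the least number of clocks in an exact tree.
2. For the same chains, the least size of a clock-free tree with tolerance $\varepsilon$ is $\Theta(\varepsilon^{-\kappa})$.
3. For all chains with integer bounds and horizon at most $H$, the worst-case number of clocks is within $3$ of $\log_3H$.

Sec. II defines the trees and states the problem. Sec. III proves the upper and lower bounds and combines them. Sec. IV gives examples, and Sec. V concludes.

## II. Preliminaries and Problem Formulation

**Notation.** A *signal* is a closed set $E\subseteq\mathbb R$. Its *gaps* are the bounded components of $\mathbb R\setminus E$. The length of an interval $I$ is $|I|$, and $\mathbf 1$ is the all-ones vector.

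We consider systems
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}$$
in which every initial state and measurable input generate a unique trajectory on $[0,\infty)$.

### A. Signal temporal logic

There is one predicate $\mu$, true on a closed set $S\subseteq\mathbb R^n$. Formulas are built from $\mu$ with $\wedge$, $\vee$, $\mathsf F_{[a,b]}$ and $\mathsf G_{[a,b]}$, where $0\le a\le b<\infty$. We write $(E,t)\models\mu$ if $t\in E$. The formula $\mathsf F_{[a,b]}\psi$ holds at $t$ if $\psi$ holds somewhere in $[t+a,t+b]$, and $\mathsf G_{[a,b]}\psi$ holds if $\psi$ holds throughout that interval. Enlarging $E$ preserves satisfaction.

A trajectory $\mathbf x$ satisfies $\varphi$ if its signal $\{t\ge0:\mathbf x(t)\in S\}$ does so at time $0$. The *satisfying set* $\mathbb S_\varphi$ consists of the initial states of such trajectories.

**Definition 1 (Chain).** A *chain* is a formula $\Theta_\nu\cdots\Theta_1\mu$, where each $\Theta_i$ is $\mathsf F_{[a_i,b_i]}$ or $\mathsf G_{[a_i,b_i]}$ with rational bounds. Its *horizon* is $H=\sum_ib_i$.

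The truth of a chain at time $0$ depends only on $E\cap[0,H]$.

### B. Reachability operators and trees

Adjoin to (1) countdown clocks $z\in\mathbb R^k$ with $\dot z=-\mathbf 1$, and write $\top=\mathbb R^n\times\mathbb R^k$. For $Z',Z''\subseteq\top$, the reach-avoid set $\mathcal R(Z',Z'',[a,b])$ consists of the points from which, for some input and some $t\in[a,b]$, the augmented trajectory is in $Z'$ at time $t$ and in $Z''$ throughout $[0,t]$.

**Definition 2 (Tree with clocks).** A *$k$-clock tree* is a finite list of nodes, each of one of the following kinds:

- a leaf $S\times\mathbb R^k$, or a leaf $\mathbb R^n\times\Gamma$ with $\Gamma$ semialgebraic;
- the union or intersection of two earlier nodes;
- a reset $\{(x,z):(x,\pi(z))\in Z'\}$ of an earlier node, with $\pi$ semialgebraic;
- a reach node $\mathcal R(Z',Z'',[a,b])$ of earlier nodes, with real $0\le a\le b$.

The last node is the root, and $\mathbb X_{\rm root}$ is its slice at $z=0$. The *size* is the number of nodes, so a reused node counts once.

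A tree is an expression, which can be evaluated for any system and any $S$. The sTLT of [1] is a tree with $k=0$. Its "eventually" node is $\mathcal R(Z,\top,[a,b])$, and its "always" node is $\mathcal R(\mathcal R(\top,Z,[b-a,b-a]),\top,[a,a])$.

### C. Problem formulation

Let $\varphi^{+\varepsilon}$ and $\varphi^{-\varepsilon}$ be obtained from $\varphi$ by replacing $\mu$ with $\mathsf G_{[0,\varepsilon]}\mu$ and $\mathsf F_{[0,\varepsilon]}\mu$, respectively.

**Definition 3 (Accuracy).** A tree is *$\varepsilon$-accurate* for $\varphi$ if, for every system (1) and every closed $S$,
$$\mathbb S_{\varphi^{+\varepsilon}}\subseteq\mathbb X_{\rm root}\subseteq\mathbb S_{\varphi^{-\varepsilon}}. \tag{2}$$
It is *exact* if it is $0$-accurate. It is *sound* if $\mathbb X_{\rm root}\subseteq\mathbb S_\varphi$ always holds.

**Problem 1.** Given a chain $\varphi$, find the least number $k(\varphi)$ of clocks in an exact tree. Find also the growth, as $\varepsilon\to0$, of the least size $N(\varphi,\varepsilon)$ of an $\varepsilon$-accurate clock-free tree.

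Constants in asymptotic statements about $\varepsilon$ may depend on $\varphi$.

## III. Solving the Exactness Problem

Sec. III-A defines $\kappa$. Secs. III-B and III-C construct the trees. Secs. III-D and III-E prove the lower bounds, and Sec. III-F states the overall result.

### A. The records of a chain

Read the chain from the inside out and form a *walk*:
$$h_0=0,\qquad h_i=h_{i-1}+\begin{cases}b_i-a_i,&\Theta_i\text{ is }\mathsf F,\\ a_i-b_i,&\Theta_i\text{ is }\mathsf G.\end{cases}$$
A value $h_i$, $i\ge1$, is a *record* if it is strictly above all earlier values or strictly below them all. List the records, and from each run of records of the same kind keep only the last. If the list does not begin with a low, put the low $0$ in front. Up to its last low, the list reads
$$-\ell_0,\ g_1,\ -\ell_1,\ \dots,\ g_m,\ -\ell_m .$$
Set $g_0=0$ and $g_{m+1}=\max_ih_i$. Then $0\le\ell_0<\dots<\ell_m$ and $g_0<\dots<g_m\le g_{m+1}$. Define
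$$\theta_0=2\ell_0+g_1,\qquad \theta_i=2\ell_i+\max\{g_{i+1},\ \ell_i+2g_i\}\quad(1\le i<m). \tag{3}$$

**Definition 4 (Clock index).** If $m=0$, put $\kappa=0$. Otherwise $\kappa$ is the largest number of terms in a sequence
$$0=i_1<i_2<\dots<i_\kappa<m\quad\text{with}\quad \ell_{i_{r+1}}>\theta_{i_r}\ \text{ for all } r<\kappa. \tag{4}$$
Define $\bar\kappa$ in the same way with $\ell_{i_{r+1}}\ge\theta_{i_r}$. The chain is *resonant* if either

- $\ell_j=\theta_i$ for some $0\le i<j<m$, or
- $g_{m+1}>g_m$ and $h_\nu=-\ell_m$.

For a fixed pattern of operators, the resonant widths lie in finitely many hyperplanes.

Let $A$ be the sum of $a_i$ over the $\mathsf F$ operators and $b_i$ over the $\mathsf G$ operators. Let $B$ be the sum of the remaining bounds. Then $B-A=h_\nu$, and $A$ is at least the total descent of the walk. Hence
$$B+\ell_m\ge A,\qquad A\ge\ell_i+g_{i+1}+\ell_m\quad(0\le i<m). \tag{5}$$

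The records describe a filter on compact signals $E$:

- Stage $0$ deletes the components of $E$ shorter than $\ell_0$, giving $E_0$.
- Stage $j$, for $1\le j\le m$, fills the gaps of $E_{j-1}$ of length at most $g_j$. It then deletes the components shorter than $\ell_j$, giving $E_j$.
- Finally, filling the gaps of $E_m$ of length at most $g_{m+1}$ gives $E_*$.

This is an alternating sequential filter in the sense of mathematical morphology [16]. See [17] for temporal operators viewed as filters.

**Lemma 1.** For compact $E$, we have $(E,t)\models\varphi$ if and only if $E_*$ has a component $[l,r]$ with $l\le t+B$ and $r\ge t+A$.

*Proof.* Let $A_i,B_i$ be the sums for the $i$ innermost operators, so that $B_i-A_i=h_i$. Put $D_0=E$. If $\Theta_i$ is $\mathsf F$, obtain $D_i$ from $D_{i-1}$ by filling the gaps of length at most $h_i$. If it is $\mathsf G$, delete the components shorter than $-h_i$.

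We show by induction that the truth set of $\Theta_i\cdots\Theta_1\mu$ has the components $[l-B_i,r-A_i]$, where $[l,r]$ ranges over the components of $D_i$. A $\mathsf G$ step turns $[l-B_{i-1},r-A_{i-1}]$ into $[l-B_i,r-A_i]$, which is nonempty exactly when $r-l\ge-h_i$. An $\mathsf F$ step moves the endpoints by the same formula. A gap $(r,l')$ of $D_{i-1}$ then leaves the gap $(r-A_i,l'-B_i)$, which is empty exactly when $l'-r\le h_i$. This completes the induction.

After a filling with threshold $g$, all gaps are longer than $g$ and remain so. After a deletion with threshold $\ell$, all components have length at least $\ell$ and remain so. Thus only records have an effect, and a run of records of one kind has the effect of its last member. Hence $D_\nu=E_*$. ∎

**Example 1.** The chain $\mathsf G_{[0,17]}\mathsf F_{[0,6]}\mathsf G_{[0,5]}\mathsf F_{[0,2]}\mu$ has the walk $0,2,-3,3,-14$. Its filter fills gaps up to $2$, deletes components below $3$, fills gaps up to $3$, and deletes components below $14$. The formula holds at time $0$ exactly when the result contains $[8,22]$. Here $m=2$ and $\ell_1=3>\theta_0=2$, so $\kappa=2$.

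### B. From programs to trees

A *$k$-clock program* is a finite list of instructions with rational data:

- $\mathrm{wait}(J)$ or $\mathrm{stay}(J)$, which lets a duration in the compact interval $J\subset[0,\infty)$ elapse;
- a test $z_i\le c$;
- an assignment $z_i:=c$ or $z_i:=\max\{z_i,c\}$.

Execution starts at time $0$ with $z=0$. A signal $E$ *runs* the program if the durations can be chosen so that all tests succeed and the closed time interval of every stay lies in $E$.

The next lemma uses the rounding of timed executions [18] and the sliding-window method of van Herk and of Gil and Werman [19], [20].

**Lemma 2.** Suppose that a signal satisfies $\varphi$ at time $0$ exactly when it runs one of finitely many given $k$-clock programs. Then $\varphi$ has an exact $k$-clock tree. It also has sound, $\varepsilon$-accurate, clock-free trees of size $O(\varepsilon^{-k})$.

*Proof.* Translate each program backwards, starting from $\top$. A wait becomes $\mathcal R(\cdot,\top,J)$, and a stay becomes $\mathcal R(\cdot,S\times\mathbb R^k,J)$. A test becomes an intersection, and an assignment becomes a reset. Since inputs can be concatenated, each node consists of the points from which some trajectory runs the remaining instructions. The union over the programs is therefore exact. This also settles the second claim when $k=0$.

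Let $k\ge1$. Choose a step $\Delta\le\varepsilon$, of order $\varepsilon$, that divides all constants in the programs. Restrict the durations to multiples of $\Delta$. A signal that runs a restricted program still satisfies $\varphi$.

Conversely, let $E$ satisfy $\varphi^{+\varepsilon}$. Then $\{t:[t,t+\varepsilon]\subseteq E\}$ runs a program. Round all instruction times up to $\Delta\mathbb Z$. Every duration bound and every test is a conjunction of non-strict bounds on differences of these times, with constants in $\Delta\mathbb Z$. Rounding preserves such bounds. The rounded stays lie in $E$, so $E$ runs a restricted program.

It remains to evaluate the restricted programs without clocks. At each instruction, the clock vector lies in a bounded cube, which contains $O(\Delta^{-k})$ grid points. Use one node for each. Tests and assignments only select among existing nodes and $\emptyset$.

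For a wait or stay, put $P^iW=\mathcal R(W,C,[i\Delta,i\Delta])$, with $C=\mathbb R^n$ or $C=S$. These operators distribute over unions, and $P^iP^j=P^{i+j}$. Let $J=[e\Delta,(e+w-1)\Delta]$. Along a line of clock values with direction $-\mathbf 1$, we are given nodes $W_t$ and must compute
$$V_t=\bigcup_{i=0}^{w-1}P^iW_{t+i},$$
followed by one application of $P^e$. Let $t^-$ and $t^+$ be $t$ rounded down and up to multiples of $w$, and put
$$L_t=\bigcup_{t\le v<t^+}P^{v-t}W_v,\qquad M_t=\bigcup_{t^-\le v\le t}P^{v-t^-}W_v .$$
If $w$ divides $t$, then $L_t=\emptyset$ and $M_t=P^0W_t$. Otherwise
$$L_t=P^0W_t\cup P^1L_{t+1},\qquad M_t=M_{t-1}\cup P^{t-t^-}W_t .$$
Finally, $V_t=L_t\cup P^{t^+-t}M_{t+w-1}$. Each grid point thus costs $O(1)$ nodes. ∎

### C. Design of the programs

We certify satisfaction by finitely many time points. We then show that, near any certificate, few of its constraints require a clock.

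A *$0$-block*, or *atom*, is an interval $[y,y+\ell_0]$. For $1\le j\le m$, a *$j$-block* is a nonempty list of $(j-1)$-blocks, called its children. A block *spans* the interval from the start of its first atom to the end of its last. Its length is the length of this span. The *separation* of two blocks is the start of the later minus the end of the earlier, and may be negative.

**Definition 5 (Certificate).** A *certificate* is a list of one or two $m$-blocks. Its atoms, read in order, start at times $y_1\le\dots\le y_M$, with $y_1\ge y_0:=0$. We require:

- **(C1)** $y_1\le B$. Consecutive children of a $j$-block have separation at most $g_j$. If there are two $m$-blocks, their separation is at most $g_{m+1}$.
- **(C2)** Every $j$-block with $j\ge1$ has length at least $\ell_j$.
- **(C3)** $y_M+\ell_0\ge A$.

The certificate is *reduced* if $y_M\le H$ and the following also hold:

- Children of a $j$-block that are two places apart have separation at least $g_j$.
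- For $j\ge2$, consecutive children of a $j$-block have separation at least $g_{j-1}$.
- If there are two $m$-blocks, then $g_{m+1}>g_m$ and the second starts at or after $B$.

**Lemma 3.** A signal that contains the atoms of a certificate satisfies $\varphi$ at time $0$. Conversely, a signal that satisfies $\varphi$ at time $0$ contains the atoms of a reduced certificate.

*Proof.* Let $E$ be the union of the atoms of a certificate. By induction, (C1) and (C2) put the span of every $j$-block inside $E_j$. So $[y_1,y_M+\ell_0]\subseteq E_*$. Lemma 1 and monotonicity give the first claim.

For the converse, we may assume $E\subseteq[0,H]$. Call the atoms contained in $E$ the *$0$-clusters*. Their starting times form a compact set, and their union is $E_0$. For $j\ge1$, call the components of $E_j$ the *$j$-clusters*.

Since $g_j>0$, each $j$-cluster is spanned by a finite increasing list of $(j-1)$-clusters with consecutive separations at most $g_j$. Choose a shortest list. Members two places apart then have separation greater than $g_j$. If $j\ge2$, the members are distinct components of $E_{j-1}$, so their separations exceed $g_{j-1}$. Recursively, every cluster is the span of a block with the required properties.

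Take a component $[l,r]$ of $E_*$ with $l\le B$ and $r\ge A$. Let $I$ be the last $m$-cluster in it that starts at or before $B$. If $I$ ends at or after $A$, use $I$ alone.

Otherwise $I$ is not the last cluster of the component, and it starts before $A-\ell_m\le B$. Let $I'$ be the first cluster of the component that starts at or after $B$. No cluster starts between $I$ and $I'$, so their separation is at most $g_{m+1}$. Use the pair $I,I'$.

In this last case $g_{m+1}>g_m$. If not, $[l,r]$ would be a component of $E_m$. The starting times of its clusters would then form a point or an interval, contradicting the choice of $I$ and $I'$. ∎

The next lemma explains the thresholds (3).

**Lemma 4.** In a reduced certificate, suppose that a $j$-block contains an $i$-block, $0\le i<j$, which includes neither its first nor its last atom. Then the $j$-block has length at least $\theta_i$.

*Proof.* Among the $i$-blocks of the $j$-block, the given one has a predecessor and a successor. Let $\sigma$ be their separation.

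If all three have the same parent, then $\sigma\ge g_{i+1}$ by reducedness. Otherwise two consecutive ones have different parents. Their separation equals that of consecutive children of a block of level at least $i+2$. It is therefore at least $g_{i+1}$, and so is $\sigma$.

If $i\ge1$, consecutive $i$-blocks have separation at least $g_i$ in either case, so also $\sigma\ge\ell_i+2g_i$. The predecessor and successor add at least $2\ell_i$ to the length. ∎

**Proposition 1.** Every chain satisfies the hypothesis of Lemma 2 with $k=\bar\kappa+1$. A nonresonant chain satisfies it with $k=\kappa$.

*Proof.* *Step 1: Localization.* Reduced certificates have finitely many shapes. Indeed, all atoms start in $[0,H]$, and children two places apart start at least $g_1$ apart, with $g_1>0$ if $m\ge1$. For a fixed shape, the increments $\delta_v=y_v-y_{v-1}$ of the reduced certificates form a compact set.

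The ordering of the atoms and (C1) bound single increments. Each constraint in (C2) and (C3) has the form $y_w-y_v\ge c$. Call $[v,w]$ its *range*, and call it *long* if $w\ge v+2$.

Fix a reduced certificate $\delta^*$. A long constraint is *active* if it holds with equality at $\delta^*$. Choose a closed rational box, with $\delta^*$ in its interior, on which all the other long constraints hold. Intersect it with the bounds on single increments, obtaining $J_1\times\dots\times J_M$. A point of this product is a certificate exactly when it satisfies the active constraints.

By compactness, finitely many such products contain all reduced certificates. By Lemma 3, it suffices to construct programs for each product.

*Step 2: Nesting of the active constraints.* The active ranges are distinct, and any two are nested or disjoint. Say that $[v',w']$ is *interior* to $[v,w]$ if $v<v'$ and $w'<w$. We claim that a sequence of active ranges, each interior to the next, has at most $k$ members.

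Let $m\ge1$. A $j$-block with an active constraint has length exactly $\ell_j$ and at least three atoms. Lemma 4 gives $\ell_j\ge\theta_0$. It also gives $\ell_j\ge\theta_i$ if the range of an $i$-block is interior to it. So the levels below $m$ in the sequence, preceded by $0$, satisfy the non-strict version of (4). There are at most $\bar\kappa-1$ of them. The only other possible members are one $m$-block and (C3), which gives the bound $\bar\kappa+1$.

For a nonresonant chain, $\bar\kappa=\kappa$, and those last two members cannot both occur. If there is one $m$-block, its range and that of (C3) both end at $M$. If there are two, then
$$y_M+\ell_0\ge B+\ell_m>A,$$
where strictness follows from (5) and nonresonance. So (C3) is not active. This gives the bound $\kappa$.

If $m=0$, only (C3) can be long, and only when there are two atoms. For a nonresonant chain it is then inactive, by the same inequality. The claim follows.

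*Step 3: Sharing clocks.* Call the maximal active ranges the *leaders* of generation $1$. The leaders of generation $r+1$ are the maximal active ranges interior to a leader of generation $r$. By Step 2, there are at most $k$ generations. Leaders of one generation are disjoint, so they can use the same clock. Every other active range shares an endpoint with the smallest leader containing it, and we assign it to that leader.

Consider a leader $y_w-y_v\ge c$ with clock $z_r$. Use these instructions:

- At time $y_v$, set $z_r:=c$.
- For an assigned constraint $y_{w'}-y_v\ge c'$, test $z_r\le c-c'$ at time $y_{w'}$.
- For an assigned constraint $y_w-y_{v'}\ge c'$, set $z_r:=\max\{z_r,c'\}$ at time $y_{v'}$.
- At time $y_w$, test $z_r\le0$.

Assigned ranges $[v,w']$ and $[v',w]$ are not nested, so $w'<v'$. All intermediate tests therefore precede all max-assignments. Hence the tests succeed exactly when the leader and its assigned constraints hold.

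*Step 4: The program.* By splitting the product, assume that each $J_v$ lies in $[0,\ell_0]$ or in $[\ell_0,\infty)$. Begin with $\mathrm{wait}(J_1)$. For $v\ge2$, pass from $y_{v-1}$ to $y_v$ by $\mathrm{stay}(J_v)$ in the first case. In the second case use $\mathrm{stay}([\ell_0,\ell_0])$ followed by $\mathrm{wait}(J_v-\ell_0)$. End with $\mathrm{stay}([\ell_0,\ell_0])$, and insert the instructions of Step 3. The union of the stays is exactly the union of the atoms, as required. ∎

### D. Lower bounds from a cut in time

We adapt the fooling-set method of communication complexity [21]. A reach node that looks across a given instant carries $k+1$ real parameters: its clocks and its starting time. We show that a single such node must check all the constraints that cross that instant.

Throughout this subsection, (2) is needed only for the system
$$\dot s=1,\qquad \dot\xi=u,\qquad \xi\in\mathbb R^2,\quad\|u\|_2\le1. \tag{6}$$
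This is a planar single integrator whose target may depend on the time $s$.

For a node $Z$ and a signal $E$, let $Z[E]\subseteq\mathbb R\times\mathbb R^k$ be its value for the system $\dot s=1$ with $S=E$. Induction on the nodes gives three facts.

- **(P1)** $Z[E]$ increases with $E$ and commutes with time translations. Its part at times $\ge t$ depends only on $E\cap[t,\infty)$.
- **(P2)** For (6) with $S=E\times\mathbb R^2$, the value of $Z$ is the cylinder over $Z[E]$.
- **(P3)** For (6) with any $S$, suppose that a trajectory $\mathbf x(s)$, $s\ge0$, lies in $S$ at all times $s\in E\cap[0,\infty)$. Then $s\ge0$ and $(s,z)\in Z[E]$ imply $(\mathbf x(s),z)\in Z$.

A *query* is a triple $(Z,\sigma,z)$, where $Z=\mathcal R(Z',Z'',[a,b])$ is a reach node, $\sigma<0$ and $z\in\mathbb R^k$. Put $z(t)=z-(t-\sigma)\mathbf 1$. A signal $\beta$ *answers* the query if some $t\ge0$ in $[\sigma+a,\sigma+b]$ satisfies
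$$(t,z(t))\in Z'[\beta],\qquad (t',z(t'))\in Z''[\beta]\ \text{ for all }t'\in[0,t].$$
Enlarging $\beta$ preserves this property.

**Lemma 5.** Let a tree be $\varepsilon$-accurate for a formula $\varphi$, with $\varepsilon\ge0$. Let $s_0<0$, and let $\alpha\subset(-\infty,0)$ and $\beta,\beta^1,\dots,\beta^d\subset(0,\infty)$ be compact, with $d\ge1$. Suppose that
$$(\alpha\cup\beta,s_0)\models\varphi^{+\varepsilon},\qquad(\alpha\cup\beta^i,s_0)\not\models\varphi^{-\varepsilon}\quad\text{for all }i.$$
Then some query with $\sigma\in[s_0,0)$ is answered by $\beta$ and by none of the $\beta^i$.

*Proof.* Take distinct unit vectors $e_1,\dots,e_d\in\mathbb R^2$, and evaluate the tree for (6) with
$$S=(\alpha\times\{0\})\cup\bigcup_i\{(s,se_i):s\in\beta^i\}.$$
For $i\ne j$ and $0<s\le s'$, we have $\|s'e_j-se_i\|_2>s'-s$. A trajectory therefore meets at most one of the $d$ rays, and its signal lies in some $\alpha\cup\beta^i$. By (2), the state $(s_0,0)$ is not in $\mathbb X_{\rm root}$.

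Suppose that the conclusion fails. We show by induction on the nodes that, for $\sigma\in[s_0,0)$,
$$(\sigma,z)\in Z[\alpha\cup\beta]\ \Longrightarrow\ ((\sigma,0),z)\in Z. \tag{7}$$
This is immediate for leaves, unions, intersections and resets.

For a reach node, consider the time at which its target is reached on $\alpha\cup\beta$. If that time is negative, keep $\xi=0$ and use the induction hypothesis. Otherwise $\beta$ answers $(Z,\sigma,z)$ by (P1), and hence so does some $\beta^i$. Keep $\xi=0$ until time $0$, and then apply $u=e_i$. The induction hypothesis gives the constraint before time $0$. Fact (P3) gives the constraint from then on, and the target. This proves (7).

By (P2) and (2), the left side of (7) holds for the root at $\sigma=s_0$, $z=0$. So $(s_0,0)\in\mathbb X_{\rm root}$, a contradiction. ∎

**Definition 6 (Critical pair).** Let $E$ be a finite union of disjoint compact intervals of positive length, with $0\notin E$, and let $s<0$. The *coordinates* of $(E,s)$ are $s$ and the endpoints of the intervals.

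A *crossing inequality* relates a negative coordinate $\lambda$ to a positive coordinate $\tau$ and holds with equality at $(E,s)$. It has the form $\tau-\lambda\ge c$ if $\tau$ is a right endpoint, and $\tau-\lambda\le c$ if $\tau$ is a left endpoint.

The pair is *critical of order $d$* for $\varphi$ if there are $d$ crossing inequalities, on $2d$ distinct coordinates, such that every sufficiently close pair satisfies $\varphi$ exactly when it satisfies all of them.

**Proposition 2.** If a formula $\varphi$ has a critical pair of order $d\ge1$, then every exact tree has at least $d-1$ clocks, and $N(\varphi,\varepsilon)=\Omega(\varepsilon^{-(d-1)})$.

*Proof.* Take $p,q\in[-\rho,\rho]^d$. Move the positive endpoint of the $i$th inequality outwards by $q_i$. Move its negative coordinate by $p_i$ in the same direction. This gives a past $\alpha_p\subset(-\infty,0)$, a starting time $s_p$, and a future $\beta_q\subset(0,\infty)$ that increases with $q$. The $i$th inequality now reads $q_i\ge p_i$. Fix $\rho>0$ so small that these pairs lie well inside the neighborhood of Definition 6. Write $q^i(c)$ for the vector with entry $c$ in position $i$ and $\rho$ elsewhere.

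*Clocks.* Consider an exact $k$-clock tree. For each query $Q$ answered by some $\beta_q$, define $\Phi(Q)\in\mathbb R^d$ by
$$\Phi_i(Q)=\inf\{q_i:\ q\in[-\rho,\rho]^d,\ \beta_q\text{ answers }Q\}.$$
We use three standard facts [22, Ch. 2]. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Semialgebraic maps do not increase dimension. Taking the closure of a semialgebraic set preserves its dimension.

By the first fact, $\Phi$ is semialgebraic. Its domain consists of finitely many subsets of $\mathbb R^{k+1}$, one for each reach node. So the closure of its image has dimension at most $k+1$.

For $p\in(-\rho,\rho)^d$ and small $\eta>0$, apply Lemma 5 to $\alpha_p$ and $s_p$, with $\beta=\beta_p$ and $\beta^i=\beta_{q^i(p_i-\eta)}$. By monotonicity, the resulting query satisfies $p_i-\eta\le\Phi_i(Q)\le p_i$ for all $i$. The image of $\Phi$ is thus dense in the cube, and $d\le k+1$.

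*Size.* Consider an $\varepsilon$-accurate clock-free tree of size $N$, with $\varepsilon$ small. For each $p\in[-\rho/2,\rho/2]^d\cap(6\varepsilon\mathbb Z)^d$, put
$$\beta=\beta_{p+2\varepsilon\mathbf 1},\qquad \beta^i=\beta_{q^i(p_i-4\varepsilon)}+[-\varepsilon,\varepsilon].$$
Passing from $\varphi$ to $\varphi^{\pm\varepsilon}$ amounts to moving endpoints by at most $\varepsilon$. This changes the slack of each inequality by at most $2\varepsilon$. With $\beta$, all slacks are $2\varepsilon$. With $\beta^i$, the $i$th slack is $-3\varepsilon$. So Lemma 5 applies and gives a query $(Z_p,\sigma_p)$.

Suppose that $p\ne p'$ have the same node $Z=\mathcal R(Z',Z'',[a,b])$ and that $|\sigma_p-\sigma_{p'}|\le\varepsilon$. After exchanging them if necessary, $p'_i\le p_i-6\varepsilon$ for some $i$. Then $\beta_{q^i(p_i-4\varepsilon)}$ contains $\beta_{p'+2\varepsilon\mathbf 1}$. It therefore answers $(Z,\sigma_{p'})$, at some time $t'$.

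By (P1), thickening a signal by $\varepsilon$ thickens the value of every node by at least $\varepsilon$. Put $t=\max\{0,t'+\sigma_p-\sigma_{p'}\}$. Then $|t-t'|\le\varepsilon$. Also $t\in[\sigma_p+a,\sigma_p+b]$, since $\sigma_p+b\ge0$ for a query that has an answer. Hence the signal $\beta^i$ belonging to $p$ answers $(Z,\sigma_p)$ at time $t$, a contradiction.

All $\sigma_p$ lie in a fixed bounded interval, so each node serves $O(1/\varepsilon)$ points $p$. There are $\Omega(\varepsilon^{-d})$ such points, and thus $N=\Omega(\varepsilon^{-(d-1)})$. ∎

### E. Critical pairs for a chain

**Lemma 6.** A chain with $\kappa\ge1$ has a critical pair of order $\kappa+1$.

*Proof.* All signals below are finite unions of disjoint compact intervals of positive length, with $0$ in a gap. For $j\ge1$, a *fragile $j$-set* is such a signal, with convex hull of length $\ell_j$, together with crossing inequalities on distinct endpoints. We require that, for every nearby signal $E$, the set $E_j$ is the hull of $E$ if all the inequalities hold, and is empty otherwise.

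For $0\le i<m$, a *link of index $i$* consists of a left interval $L$, a middle part and a right interval $R$, where
$$\ell_i<|L|<\ell_{i+1},\qquad |R|>\ell_i .$$

- If $i=0$, the middle part is a gap of length $g_1$ containing $0$. The link carries one inequality, stating that this gap has length at most $g_1$.
- If $i\ge1$, the middle part is a fragile $i$-set at distance $\gamma$ from both $L$ and $R$, where
$$\max\{g_i,\ (g_{i+1}-\ell_i)/2\}<\gamma<g_{i+1}.$$
The link carries the inequalities of the fragile set.

By (3), the hull of a link can be given any length greater than $\theta_i$.

Let $E$ be close to a link. Through stage $i$, its parts evolve separately, and $L$ and $R$ are unchanged. If all inequalities hold, the filling at stage $i+1$ produces the hull of $E$. If one fails, then $L$ and $R$ bound a gap of $E_i$ longer than $g_{i+1}$. In that case $L$ is deleted, and $E_{i+1}\subseteq R$.

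Now suppose that $j>i$ and $\ell_j>\theta_i$. Choose a link whose hull has length $\ell_j$, and add the inequality that the hull has length at least $\ell_j$. This uses the two outermost endpoints, which were not used before. Since $|R|<\ell_j$, the preceding paragraph shows that the result is a fragile $j$-set.

Repeating this along a sequence (4) gives links of index $i=i_\kappa$ that carry $\kappa$ inequalities. Choose $|R|<\ell_m$ so close to $\ell_m$ that the hull $[l,r]$ is longer than $\ell_m$. For nearby $E$, the set $E_*$ is then the hull if all $\kappa$ inequalities hold, and is empty otherwise.

Put $s=r-A$. By (5),
$$r<\ell_i+g_{i+1}+\ell_m\le A,\qquad l<r-\ell_m\le s+B .$$
So $s<0$, and the condition $l\le s+B$ of Lemma 1 holds for all nearby pairs. The remaining condition $r-s\ge A$ is a crossing inequality on two unused coordinates. The pair is therefore critical of order $\kappa+1$. ∎

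### F. The overall result

**Theorem 1.** For every nonresonant chain $\varphi$,
$$k(\varphi)=\kappa\qquad\text{and}\qquad N(\varphi,\varepsilon)=\Theta(\varepsilon^{-\kappa}).$$
For every chain, resonant or not, $\kappa\le k(\varphi)\le\bar\kappa+1$, and $N(\varphi,\varepsilon)$ is both $\Omega(\varepsilon^{-\kappa})$ and $O(\varepsilon^{-\bar\kappa-1})$.

Sound trees attain the upper bounds. The lower bounds hold even if accuracy is required only for the system (6), over all closed $S$.

*Proof.* Proposition 1 and Lemma 2 give the upper bounds. Lemma 6 and Proposition 2 give the lower bounds, which are trivial when $\kappa=0$. ∎

**Theorem 2.** For $H\ge1$, let $K(H)$ be the largest value of $k(\varphi)$ over all chains with integer bounds and horizon at most $H$. Then
$$|K(H)-\log_3H|\le3 .$$

*Proof.* Suppose $\bar\kappa\ge2$, and take a sequence defining $\bar\kappa$. Then $\ell_{i_2}\ge1$, and $\theta_i\ge3\ell_i$ for $i\ge1$. Hence $3^{\bar\kappa-2}\le\ell_m\le H$. In all cases, therefore, $k(\varphi)\le\bar\kappa+1\le\log_3H+3$.

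For the lower bound, put $\varphi_0=\mu$ and
$$\varphi_r=\mathsf G_{[0,\,2\cdot3^r-1]}\,\mathsf F_{[0,\,2\cdot3^{r-1}]}\,\varphi_{r-1}.$$
This chain has $m=r$, with $\ell_i=2\cdot3^i-i-2$ for $0\le i\le r$ and $g_i=i+1$ for $1\le i\le r$. Thus $\theta_i=\ell_{i+1}-1$ for all $i<r$, and $g_{m+1}=g_m$. The chain is nonresonant, with $\kappa=r$. Its horizon is $4(3^r-1)-r$. For $H\ge4$, take $r=\lfloor\log_3(H/4)\rfloor>\log_3H-3$. For $H<4$, the bound is trivial. ∎

**Remark 1 (Control synthesis).** The constructed trees also yield inputs. From a state in the root, follow one program. At each reach node, apply an input that steers to the target node within the constraint. The concatenated input satisfies $\varphi$. With an exact tree, this succeeds from every state in $\mathbb S_\varphi$.

**Remark 2 (Computational complexity).** Since $\ell_i$ and $\theta_i$ increase with $i$, choosing the earliest possible index at each step of (4) is optimal. So $\kappa$ is found with $O(\nu)$ arithmetic operations. For a nonresonant chain, the exact tree works in dimension $n+\kappa$. Its size is finite, but the compactness argument does not optimize it.

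**Remark 3 (Time interval codings).** We do not use the trajectory semantics of [1], in which an "eventually" node shifts a whole time window by one amount. For $\mathsf G_{[0,5]}\mathsf F_{[0,2]}\mu$, that semantics requires an unbroken stay of length $5$ in $S$, although visits at times $2$, $4$ and $6$ satisfy the formula. The equivalence in [1, Theorem 1] thus fails for this chain. The need for repeated visits is also pointed out in [8], [9].

## IV. Case Studies

### A. Short chains

The following chains are nonresonant. The first is a branch of the running example in [1].

| Chain | Walk | Clocks | Clock-free size |
|---|---|---|---|
| $\mathsf F_{[0,15]}\mathsf G_{[2,10]}\mu$ | $0,-8,7$ | 0 | $\Theta(1)$ |
| $\mathsf G_{[0,1]}\mathsf F_{[0,2]}\mu$ | $0,2,1$ | 0 | $\Theta(1)$ |
| $\mathsf G_{[0,5]}\mathsf F_{[0,2]}\mu$ | $0,2,-3$ | 1 | $\Theta(\varepsilon^{-1})$ |
| $\mathsf G_{[0,17]}\mathsf F_{[0,6]}\mathsf G_{[0,3]}\mathsf F_{[0,2]}\mu$ | $0,2,-1,5,-12$ | 1 | $\Theta(\varepsilon^{-1})$ |
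| $\mathsf G_{[0,17]}\mathsf F_{[0,6]}\mathsf G_{[0,5]}\mathsf F_{[0,2]}\mu$ | $0,2,-3,3,-14$ | 2 | $\Theta(\varepsilon^{-2})$ |

For the second row, put $W=\mathcal R(S,\top,[1,2])$. An exact tree is $W\cup\mathcal R(S\cap W,\top,[0,1])$. For the third row, no finite clock-free tree is exact.

### B. Deep nesting with one clock

Alternate $\mathsf F$ and $\mathsf G$ from the inside out, starting with $\mathsf F$, with widths $r+1,r+2,\dots,3r$. The depth is $2r$, and every operator sets a record, with $g_i=r+i$ and $\ell_i=i$ for $1\le i\le r$. Every $\theta_i$ exceeds every $\ell_j$. So the chain is nonresonant and needs exactly one clock, for every $r\ge1$.

### C. A specification with one conjunction

Theorem 2 does not extend beyond chains. Consider
$$\psi_d=\mathsf G_{[0,2d-1]}\,\mathsf F_{[0,3]}\big(\mu\wedge\mathsf F_{[2d,2d+1]}\mu\big).$$
It has horizon $4d+3$ and is in the desired form of [1]. Put $\lambda_i=2i$ and $\tau_i=2i+2d+1$, and take the starting time $0$ with
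$$E=\bigcup_{i=1}^d\Big([\lambda_i-\tfrac14,\lambda_i]\cup[\tau_i,\tau_i+\tfrac14]\Big).$$

For nearby pairs, the conjunction holds at $\lambda_i$ if $\tau_i-\lambda_i\le2d+1$. Otherwise it holds nowhere in the window $[2i-\frac32,2i+\frac32]$, and $\psi_d$ fails. If all $d$ inequalities hold, every window required by $\psi_d$ contains some $\lambda_i$, so $\psi_d$ holds.

Translating time by $-(2d+1)$ thus gives a critical pair of order $d$. By Proposition 2, an exact tree needs at least $d-1$ clocks, and an $\varepsilon$-accurate clock-free tree needs $\Omega(\varepsilon^{-(d-1)})$ nodes.

## V. Conclusions

For a nonresonant chain, one integer governs both the exact and the approximate evaluation by negation-free, system-independent trees. It counts well-separated time scales among the records of the window widths. For all chains with integer bounds, the number of clocks needed is at most logarithmic in the horizon, and the base $3$ is sharp.

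For resonant chains we have only the bounds of Theorem 1. For instance, we have not decided whether $\mathsf G_{[0,1]}\mathsf F_{[2,3]}\mu$ needs zero clocks or one. An exact count for formulas with conjunctions, and for systems with disturbances, also remains to be found.

## References

[1] P. Yu, X. Tan, and D. V. Dimarogonas, "Continuous-time control synthesis under nested signal temporal logic specifications," arXiv:2309.14347, 2023.

[2] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," *FORMATS/FTRTFT*, 2004.

[3] M. Chen, Q. Tam, S. C. Livingston, and M. Pavone, "Signal temporal logic meets reachability: Connections and applications," *WAFR*, 2018.

[4] L. Lindemann and D. V. Dimarogonas, "Control barrier functions for signal temporal logic tasks," *IEEE Control Systems Letters*, 2019.

[5] Y. Gao et al., "Temporal logic trees for model checking and control synthesis of uncertain discrete-time systems," arXiv:2007.02271, 2020.

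[6] E. A. Emerson and J. Y. Halpern, "'Sometimes' and 'not never' revisited: On branching versus linear time temporal logic," *J. ACM*, 1986.

[7] F. J. Jiang et al., "Guaranteed completion of complex tasks via temporal logic trees and Hamilton-Jacobi reachability," arXiv:2404.08334, 2024.

[8] G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, "Sampling-based planning under STL specifications: A forward invariance approach," preprint, 2025.

[9] P. Rousseas and D. V. Dimarogonas, "An operator-based approach to STL," arXiv:2605.28092, 2026.

[10] R. Alur, T. Feder, and T. A. Henzinger, "The benefits of relaxing punctuality," *J. ACM*, 1996.

[11] O. Maler, D. Nickovic, and A. Pnueli, "From MITL to timed automata," *FORMATS*, 2006.

[12] Y. Chen, A. Hou, M. Feng, X. Yu, and X. Yin, "Signal temporal logic motion planning via graphs of convex sets," arXiv:2605.23240, 2026.

[13] G. Yu, J. Lee, and K. Bae, "Unfolding continuous time: Interval-based tableaux for signal temporal logic over finite signals," arXiv:2611.40900, 2026.

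[14] T. A. Henzinger, P. W. Kopke, and H. Wong-Toi, "The expressive power of clocks," *ICALP*, 1995.

[15] P. Bouyer, F. Chevalier, and N. Markey, "On the expressiveness of TPTL and MTL," *Information and Computation*, 2010.

[16] J. Serra, Ed., *Image Analysis and Mathematical Morphology, Vol. 2: Theoretical Advances*. Academic Press, 1988.

[17] A. Rodionova, E. Bartocci, D. Nickovic, and R. Grosu, "Temporal logic as filtering," arXiv:1510.08079, 2015.

[18] T. A. Henzinger, Z. Manna, and A. Pnueli, "What good are digital clocks?" *ICALP*, 1992.

[19] M. van Herk, "A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels," *Pattern Recognition Letters*, 1992.

[20] J. Gil and M. Werman, "Computing 2-D min, median, and max filters," *IEEE Trans. Pattern Analysis and Machine Intelligence*, 1993.

[21] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

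[22] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
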